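\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,array}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}

\title{A Short Proof of the Detection Threshold for\\ Core--Periphery Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a core--periphery random geometric graph, each of \(n\) uniform points of \([0,1]^m\) joins the core with probability \(p_n\), and pairs that meet the core connect over a longer range. Yuan proved that, outside degenerate regimes, this graph can be distinguished with vanishing error from a homogeneous random geometric graph of the same edge density exactly when \(np_n\to\infty\). We give a short, self-contained proof. A random colouring of the vertices produces order \(n\) independent trials, each of which exposes the core with probability of order \(p_n\), so one computation covers bounded and unbounded degrees. In the converse, the estimates on the edge probability are replaced by Jensen's inequality. The proof improves the constant in the converse and shows that the least possible testing error decays exponentially in \(np_n\).
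\end{abstract}

\noindent\emph{MSC:} 60D05, 05C80, 62G10.\\
\emph{Keywords:} random geometric graph, core--periphery structure, detection threshold, induced star, Poisson splitting.

\section{Introduction}\label{sec:intro}

A network has core--periphery structure when some of its vertices, the core, are well linked to the whole network, while the others have few links among themselves \cite{BE00}. Yuan \cite{Yuan26} recently built this structure into the random geometric graph \cite{Gil61,Penrose03} by letting the connection radius of a pair depend on how many of its vertices are in the core. The detection theorem of that paper \cite[Theorem~1]{Yuan26} compares the model with a homogeneous random geometric graph of equal edge density. Provided the expected degree stays away from zero, the total variation distance between the two tends to one precisely when the expected core size \(np_n\) diverges. The present paper gives a simpler proof of this theorem. The separate results of \cite{Yuan26} on recovering the core are not treated here.

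The test in \cite{Yuan26} searches for an induced star too large to occur in a homogeneous geometric graph. This obstruction is familiar for unit disk graphs \cite{MBHRR95}, and Bet, Bogerd, Castro and van der Hofstad \cite{BBCH20} had used it to detect a botnet. The main work is to show that a core creates such a star. The proof in \cite{Yuan26}, the only earlier one we know, passes to subsequences and treats two regimes. For diverging degree it examines a single core vertex. For bounded degree it counts close pairs of core vertices, extracts a well-separated subset by the Caro--Wei bound, and handles the remaining dependence by negative association. The converse rests on four further lemmas.

Our observation is that the two regimes need not be separated. An induced star survives when other vertices are added, so we may look for it inside any subset of the vertices. We split the vertices at random into colour classes of bounded expected degree, and we split the cube into cells whose side is comparable to the connection radius. Whatever the radius, the number of cell--colour pairs is of order \(n\), and each pair yields a star with probability at least a constant times \(p_n\). With a Poisson number of vertices these events are independent, which finishes the argument. For the converse we note that the edge probability is concave in the \(m\)th power of the radius. Table~\ref{tab:compare} lists what these two steps replace.

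\begin{table}[t]
\centering
\caption{The two proofs compared. Here \(a=(p_{11}/p_{00})^m\).}\label{tab:compare}
\smallskip
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.4cm}>{\raggedright\arraybackslash}p{6.3cm}>{\raggedright\arraybackslash}p{4.6cm}@{}}
\toprule
Step & In \cite{Yuan26} & Here\\
\midrule
A star exists & Two regimes; Hoeffding, Chebyshev and Caro--Wei bounds; negative association (Lemmas 6(b) and 7) & One family of independent trials (Lemma~\ref{lem:trials})\\
\addlinespace
The matched radius & Three estimates on the edge probability, then a two-sided comparison (Lemmas 1 and 4) & Jensen's inequality (Lemma~\ref{lem:radius})\\
\addlinespace
Converse constant & \(2+2(4/3)^m(a-1)\) & \(2a\)\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed, and all of them are proved below. From \cite{Yuan26} we keep the star test, the arrangement of small balls that forces a star, and the idea of conditioning on an empty core and a shrunken cube. Placing copies of a pattern in disjoint cells of a Poisson sample is standard; see, for instance, \cite{BDFM12,MMP17}. The colouring is in the spirit of multi-round exposure for random graphs. Formula~\eqref{eq:ray} is a form of the classical relation between random distances and random rays or chords in a convex body \cite{Pie78,Vla07}.

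Section~\ref{sec:model} sets up the testing problem, Section~\ref{sec:results} states the theorem and a quantitative form of it, and Section~\ref{sec:proofs} proves both.

\section{Models and hypotheses}\label{sec:model}

\subsection{Notation}

Fix a dimension \(m\ge1\). Balls are open and Euclidean, and the unit ball has volume \(V_m\). For independent uniform points \(X,Y\) of \([0,1]^m\), put \(f(\rho)=\P(\|X-Y\|<\rho)\). The law of \(\|X-Y\|\) has no atoms and charges every open subinterval of \([0,1]\), so \(f\) is continuous and strictly increasing on \([0,1]\).

Let \(s\) be the maximum number of points in the open unit ball at mutual distances at least \(1\). Comparing volumes gives \(s\le3^m\). In this paper a \emph{star} always means an induced \(K_{1,s+1}\): a vertex together with \(s+1\) of its neighbours, no two of them adjacent.

\subsection{The two graph models}

Both graphs have vertices \(1,\dots,n\), where \(n\ge2\), placed at independent uniform positions \(X_1,\dots,X_n\in[0,1]^m\).

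\begin{definition}[Homogeneous graph]
In \(\mathcal G(\rho)\), distinct vertices \(i,j\) are adjacent when \(\|X_i-X_j\|<\rho\).
\end{definition}

\begin{definition}[Core--periphery graph \cite{Yuan26}]\label{def:cp}
Fix constants \(1>p_{11}\ge p_{10}=p_{01}>p_{00}>0\), and let \(r_n,p_n\in(0,1)\). Take i.i.d.\ Bernoulli\((p_n)\) labels \(Z_i\), independent of the positions, and call \(i\) \emph{core} if \(Z_i=1\) and \emph{peripheral} otherwise. In \(\mathcal G(r_n,p_n,p_{11},p_{10},p_{00})\), distinct vertices \(i,j\) are adjacent when \(\|X_i-X_j\|<r_np_{Z_iZ_j}\).
\end{definition}

\subsection{Hypotheses}

Let \(R=r_np_{Z_1Z_2}\) be the random radius of a fixed pair. The \emph{matched radius} is the unique \(\gamma_n\in[r_np_{00},r_np_{11}]\) for which
\begin{equation}\label{eq:match}
f(\gamma_n)=\E f(R).
\end{equation}
Only the graph is observed, and we test
\[
H_0:\ \mathcal G(\gamma_n)\qquad\text{against}\qquad H_1:\ \mathcal G(r_n,p_n,p_{11},p_{10},p_{00}).
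\]
By~\eqref{eq:match} the two hypotheses have the same edge probability. Write \(P_0,P_1\) for the two laws, and
\[
\TV(H_0,H_1)=\max_{\mathcal A}\bigl(P_0(\mathcal A)-P_1(\mathcal A)\bigr),
\]
where \(\mathcal A\) runs over all sets of graphs on \(\{1,\dots,n\}\). Thus \(1-\TV(H_0,H_1)\) is the least possible sum of the two error probabilities of a test.

\section{Results}\label{sec:results}

We adopt the standing assumption of \cite{Yuan26}:
\begin{equation}\label{eq:B}
\liminf_{n\to\infty}nr_n^m>0,\qquad np_n\ge1,\qquad r_np_{11}\le\tfrac14,\qquad p_n\le\tfrac12 .
\end{equation}
Since every \(r_n\) is positive, the first condition provides \(\lambda\in(0,1]\) with \(nr_n^m\ge\lambda\) for all \(n\). Put \(a=(p_{11}/p_{00})^m>1\).

\begin{theorem}[{Yuan \cite[Theorem 1]{Yuan26}}]\label{thm:main}
Suppose that~\eqref{eq:B} holds.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item If \(np_n\to\infty\), then \(\TV(H_0,H_1)\to1\).
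\item If \(np_n\le K<\infty\), then \(\TV(H_0,H_1)\le1-e^{-C_*K}\), where \(C_*=2+2(4/3)^m(a-1)\).
\end{enumerate}
Consequently, \(\TV(H_0,H_1)\to1\) if and only if \(np_n\to\infty\).
\end{theorem}

Our argument gives the following stronger statement directly.

\begin{theorem}\label{thm:rate}
Suppose that~\eqref{eq:B} holds. There is \(c>0\), depending only on \(m\), \(\lambda\) and \(p_{10}-p_{00}\), such that for every \(n\ge2\),
\[
e^{-2anp_n}\ \le\ 1-\TV(H_0,H_1)\ \le\ 2e^{-cnp_n}.
\]
\end{theorem}

So when \(np_n\to\infty\), the optimal error is \(e^{-\Theta(np_n)}\). The lower bound appears in \cite{Yuan26} with the larger constant \(C_*\) in place of \(2a\). The upper bound obtained there for bounded degree contains a term of order \(1/(np_n)\). Our lower bound, like Yuan's, makes no use of the condition on \(nr_n^m\), and neither of our bounds uses \(np_n\ge1\).

\section{Proofs}\label{sec:proofs}

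\paragraph{Proof strategy.} For the lower bound we find an event on which the alternative has exactly the null law; Lemma~\ref{lem:radius} controls its probability. For the upper bound, stars never occur under the null (Lemma~\ref{lem:packing}) and are very likely under the alternative (Lemma~\ref{lem:trials}). From now on \(n\) is fixed, and we write \(r,p,\gamma\) for \(r_n,p_n,\gamma_n\).

\subsection{Lemmas}

\begin{lemma}[Matched radius]\label{lem:radius}
We have \(\gamma^m\le\E R^m\le(rp_{00})^m\bigl(1+2(a-1)p\bigr)\).
\end{lemma}

\begin{proof}
From a uniform point of the cube, draw a ray in an independent uniform direction. The cube is convex, so it meets the ray in an initial segment, of length \(D\) say. Polar coordinates about the starting point give
\begin{equation}\label{eq:ray}
f(\rho)=\E\int_0^{\min(\rho,D)}mV_mt^{m-1}\,dt=V_m\,\E\min(\rho^m,D^m).
\end{equation}
Hence \(F(v)=f(v^{1/m})\) is concave on \([0,1]\). By~\eqref{eq:match} and Jensen's inequality,
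\[
F(\gamma^m)=\E F(R^m)\le F(\E R^m),
\]
and the first inequality follows because \(F\) is strictly increasing. For the second, \(R^m\le a(rp_{00})^m\) always, and \(R=rp_{00}\) outside an event of probability at most \(2p\).
\end{proof}

\begin{lemma}[Packing]\label{lem:packing}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item The graph \(\mathcal G(\rho)\) never contains a star.
\item There are unit vectors \(u_1,\dots,u_s\in\mathbb R^m\) at mutual distances greater than \(1\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The leaves of a star would be \(s+1\) points of an open ball of radius \(\rho\) at mutual distances at least \(\rho\), contrary to the definition of \(s\).

(b) Take \(s\) points of the open unit ball at mutual distances at least \(1\), and write them as \(t_ju_j\) with \(0\le t_j<1\) and \(\|u_j\|=1\). If \(\|u_i-u_j\|\le1\) for some \(i\ne j\), say with \(t_i\ge t_j\), then
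\[
1\le\|t_iu_i-t_ju_j\|\le(t_i-t_j)+t_j\|u_i-u_j\|\le t_i<1,
\]
which is absurd.
\end{proof}

The next proof uses \emph{Poisson splitting}: if a Poisson\((\nu)\) number of items fall independently into finitely many classes with probabilities \(\pi_h\), then the class sizes \(N_h\) are independent Poisson\((\nu\pi_h)\) variables. Indeed, \(\E\prod_hz_h^{N_h}=\exp\bigl(\nu(\sum_h\pi_hz_h-1)\bigr)=\prod_he^{\nu\pi_h(z_h-1)}\).

\begin{lemma}[Independent trials]\label{lem:trials}
Under~\eqref{eq:B}, \(P_1(\text{no star})\le2e^{-cnp}\), where
\[
c=4^{-m}\bigl(1-e^{-\lambda V_mw^m/8}\bigr)^{s+2},\qquad w=\frac{p_{10}-p_{00}}4 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a pattern that forces a star.} Take \(u_1,\dots,u_s\) from Lemma~\ref{lem:packing}(b) and put \(u_0=0\). For \(0\le j\le s\), let \(B_j\) be the ball with centre \(r(p_{00}+2w)u_j\) and radius \(rw\). Points of two different balls are more than \(rp_{00}\) apart. A point of \(B_0\) is at distance less than \(r(p_{00}+4w)=rp_{10}\) from every point of every \(B_j\). Therefore a core vertex in \(B_0\) and a peripheral vertex in each of \(B_0,\dots,B_s\) form a star.

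\emph{Step 2: cells and colours.} Put \(k=\lfloor1/(2rp_{10})\rfloor\) and \(L=\lceil nr^m\rceil\). Since \(rp_{10}\le\frac14\), \(p_{10}<1\) and \(nr^m\ge\lambda\),
\begin{equation}\label{eq:kL}
k\ge\frac1{4r},\qquad nr^m\le L\le\frac{2nr^m}{\lambda}.
\end{equation}
Divide the cube into \(k^m\) cubic cells of side \(1/k\ge2rp_{10}\). The pattern \(B_0,\dots,B_s\) lies within distance \(rp_{10}\) of the origin, so we can place a translate of it inside each cell.

Extend \((X_i,Z_i)_{i\le n}\) to an infinite i.i.d.\ sequence, and give each vertex an independent uniform colour from \(\{1,\dots,L\}\). Let \(G_\ell\) be the graph that the rule of Definition~\ref{def:cp}, with the same radii, defines on the first \(\ell\) vertices. Thus \(G_n\) has law \(P_1\). Let \(N\) be Poisson\((n/2)\), independent of everything else.

A \emph{trial} is a pair consisting of a cell and a colour. It \emph{succeeds} if the vertices of \(G_N\) with that colour include a core vertex in the cell's copy of \(B_0\) and a peripheral vertex in its copy of each of \(B_0,\dots,B_s\). By~\eqref{eq:kL} there are \(k^mL\ge4^{-m}n\) trials.

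Classify the vertices of \(G_N\) by colour, by label, and by the ball that contains them, if any. By Poisson splitting the trials are independent, and each succeeds with probability
\[
q=\bigl(1-e^{-p\mu}\bigr)\bigl(1-e^{-(1-p)\mu}\bigr)^{s+1},
\qquad\text{where}\quad
\mu=\frac{nV_m(rw)^m}{2L}\ge\frac{\lambda V_mw^m}4 .
\]
Concavity in \(p\) gives \(1-e^{-p\mu}\ge p(1-e^{-\mu})\), and \(1-p\ge\frac12\). Hence \(q\ge p(1-e^{-\mu/2})^{s+2}\ge4^mcp\). A successful trial produces a star by Step~1, so
\[
\P(G_N\text{ has no star})\le(1-q)^{4^{-m}n}\le e^{-cnp}.
\]

\emph{Step 3: back to \(n\) vertices.} If \(G_n\) has no star and \(N\le n\), then the induced subgraph \(G_N\) has none either. The variable \(N\) is independent of \(G_n\), and \(\P(N\le n)\ge\frac12\) by Markov's inequality. Thus \(\frac12P_1(\text{no star})\le e^{-cnp}\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

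\paragraph{Upper bound.} Let \(\mathcal A\) be the set of graphs with no star. Lemma~\ref{lem:packing}(a) gives \(P_0(\mathcal A)=1\), and Lemma~\ref{lem:trials} gives \(P_1(\mathcal A)\le2e^{-cnp}\). Hence \(\TV(H_0,H_1)\ge1-2e^{-cnp}\).

\paragraph{Lower bound.} Put \(\sigma=rp_{00}/\gamma\le1\). Under \(H_1\), let \(E\) be the event that all \(n\) vertices are peripheral and lie in \([0,\sigma]^m\). Lemma~\ref{lem:radius} gives \(\sigma^m\ge e^{-2(a-1)p}\), and \(1-p\ge e^{-2p}\) because \(p\le\frac12\). So
\[
\P(E)=\bigl((1-p)\sigma^m\bigr)^n\ge e^{-2anp}.
\]
Given \(E\), the points \(X_i/\sigma\) are independent and uniform on \([0,1]^m\), and \(i,j\) are adjacent exactly when \(\|X_i/\sigma-X_j/\sigma\|<\gamma\). The conditional law of the graph is therefore \(P_0\). For every set \(\mathcal A\) of graphs this gives \(P_1(\mathcal A)\ge\P(E)P_0(\mathcal A)\), and so
\[
P_0(\mathcal A)-P_1(\mathcal A)\le1-\P(E)\le1-e^{-2anp}.
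\]
Maximising over \(\mathcal A\) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part~(i) is immediate from the upper bound in Theorem~\ref{thm:rate}. Part~(ii) follows from the lower bound, because \(2a=2+2(a-1)\le C_*\). Finally, if \(np_n\not\to\infty\), then \(np_n\) is bounded along a subsequence, and there the lower bound keeps \(\TV(H_0,H_1)\) away from \(1\). \qed

\end{document}
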